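\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bi}{\mathbf i}
\newcommand{\bg}{\mathbf g}
\newcommand{\one}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\mX}{\mathbb X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\title{Multi-relational Network Autoregression\\ with Unobserved Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The group tensor network autoregression (GTNAR) model of Ren, Zhu, Xu and Ma measures the effects of $q$ networks on a tensor-valued time series, and it takes every network as observed. We ask what can be learned when none is. Suppose that $q\ge2$, that each network has order $n$ nodes with independent, relevant covariates, and that the $N\asymp n^q$ series have length $T\gg(\log n)^3$. The unknown weight matrices must have zero diagonals and unit row sums and keep the process stable. No sparsity, rank or degree condition is imposed. We give a polynomial-time procedure that recovers the latent groups exactly. It estimates the momentum effects at rate $(NT)^{-1/2}$ and the network effects at rate $\{(1+n/T)/(NT)\}^{1/2}$, with confidence intervals of the same orders. Both rates are minimax optimal, so the rate available with observed networks survives if and only if $T\gtrsim n$. For $q\ge3$ the lower bound holds with nonnegative weights. For $q=2$ it uses signed weights, and we prove a weaker bound for nonnegative ones.
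\end{abstract}

\section{Introduction}

Many time series are indexed by several populations, each of which carries a network. Review counts are indexed by users and districts, and trade flows by exporters, importers and products. Zhu et al.\ (2017) introduced an autoregression for series on one network, and Zhu, Xu and Fan (2025) let its coefficients vary over latent groups. Ren et al.\ (2026) proposed the group tensor network autoregression (GTNAR) model, which has one network and one group structure for each mode of a tensor. With $N$ series of length $T$, they recover the groups and estimate the network effects at rate $(NT)^{-1/2}$.

These methods take the adjacency matrices as input. Often the outcomes are public while the links are not, and even a complete list of links does not tell us their weights. It is therefore natural to ask whether the GTNAR model can be fitted without its networks, and at what cost.

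Two features of the multi-relational model suggest that it can. The same network acts on every fibre of the tensor, so one period contains many replicates of it. In addition, a covariate attached to one mode is constant along the other modes. A row-normalized network leaves constants unchanged, so such a covariate passes through all the other networks in a way that does not depend on their links. Neither feature is present with a single network.

We make four contributions. Throughout, each network has order $n$ nodes and $T\gg(\log n)^3$. First, we recover the groups and their numbers from outcomes and covariates alone. Second, we estimate the momentum effects at rate $(NT)^{-1/2}$, and the network and covariate effects at rate
\begin{equation}\label{eq:rate}
\delta_{nT}=\Big(\frac{1+n/T}{NT}\Big)^{1/2},
\end{equation}
with confidence intervals of matching length. The networks may be dense, directed, weighted or dominated by hubs. Third, we estimate the links uniformly. When $q\ge3$, every unweighted network whose effects are bounded away from zero is recovered exactly. Fourth, we prove that \eqref{eq:rate} is the minimax rate for network effects. The factor $1+n/T$ arises because, over a short series, the other networks can imitate the effect of the network under study.

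Section 2 presents the model and related work. Section 3 describes the estimators, and Section 4 states their properties. Section 5 concludes. All proofs are in the Appendix.

\section{The GTNAR Model with Unobserved Networks}

\subsection{Notations}

Let $[k]=\{1,\dots,k\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The matrix $\off(A)$ is $A$ with its diagonal set to zero, and $e_j$ is a coordinate vector.

Mode $l\in[q]$ has $N_l$ nodes. Put $n=\min_lN_l$, $N=\prod_lN_l$ and $M_l=N/N_l$. A tensor is identified with a vector $y\in\mathbb R^N$ indexed by cells $\bi=(i_1,\dots,i_q)$, and $y_{(l)}$ is its $N_l\times M_l$ unfolding. For an $N_l\times N_l$ matrix $A$, the $N\times N$ matrix $A^{[l]}$ is defined by $(A^{[l]}y)_{(l)}=Ay_{(l)}$.

\subsection{Motivating Example and a Simple Model}

Let $Y_t$ be a matrix of users by districts. With one group and one covariate in each mode, the model is
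\[
Y_t=\lambda^{(1)}W_1Y_{t-1}+\lambda^{(2)}Y_{t-1}W_2^\top+\alpha Y_{t-1}
+\zeta^{(1)}x_t^{(1)}\one^\top+\zeta^{(2)}\one x_t^{(2)\top}+\text{noise}.
\]
A unit shock to the covariate of district $j$ raises all of column $j$ by $\zeta^{(2)}$. Since $W_1\one=\one$ and $W_2$ has zero diagonal, the response of this column one period later is $(\alpha+\lambda^{(1)})\zeta^{(2)}$, whatever the networks are.

Two difficulties remain. The momentum $\alpha$ has to be separated from $\lambda^{(1)}$ in the presence of order $n^2$ unknown weights. Moreover, there are only order $nT$ shocks, so the empirical response has an error of order $(nT)^{-1/2}$, far above \eqref{eq:rate}.

The example also shows where the loss comes from. When $T\ll n$, the $T$ vectors of column means span a small subspace. Adding a multiple of the projection on this subspace to $W_2$ has almost the same effect as changing $\lambda^{(1)}$. Only the idiosyncratic noise inside the subspace, a fraction $T/n$ of the total, distinguishes the two changes.

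\subsection{General Model in Tensor Form}

Node $i$ of mode $l$ belongs to an unknown group $g^{(l)}_i\in[G_l]$ and has observed covariates $x^{(l)}_{it}\in\mathbb R^{p_l}$. The cells with labels $\bg=(g_1,\dots,g_q)$ form a block of size $N_\bg$, and we write $\bi\in\bg$ for them. The GTNAR model is $y_0=0$ and
\begin{equation}\label{eq:model}
y_t=By_{t-1}+\mX_t\zeta+\ve_t,\qquad B=\diag(\alpha)+\sum_{l=1}^q(L_lW_l)^{[l]},\qquad t\in[T].
\end{equation}
Here $\diag(\alpha)$ multiplies block $\bg$ by the momentum effect $\alpha_\bg$. The diagonal matrix $L_l$ multiplies group $g$ by the network effect $\lambda^{(l)}_g$. For $\bi\in\bg$ the covariate term is $(\mX_t\zeta)_\bi=\sum_lx^{(l)\top}_{i_lt}\zeta^{(l)}_{g_l}$. We observe only $y_t$ and the covariates. Of the weight matrices we know only that
\begin{equation}\label{eq:W}
W_l\one=\one,\qquad (W_l)_{ii}=0\quad\text{for all }i.
\end{equation}
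The row-normalized adjacency matrices of Ren et al.\ (2026) are a special case.

The one-period multiplier of a shock in mode $m$ is $\tau^{(m)}_\bg=\alpha_\bg+\sum_{l\ne m}\lambda^{(l)}_{g_l}$. Because $q\ge2$, these relations can be inverted:
\begin{equation}\label{eq:invert}
\lambda^{(l)}_{g_l}=\frac1{q-1}\Big(\sum_{m=1}^q\tau^{(m)}_\bg-\alpha_\bg\Big)-\tau^{(l)}_\bg .
\end{equation}

\subsection{Comparisons with Existing Literature}

\subsubsection{Models with One Unknown Network}

Manresa (2016) and de Paula, Rasul and Souza (2025) estimate a sparse unknown network from panel data. Lewbel, Qu and Tang (2023) estimate peer effects without links from many independent networks. The last two papers already use row normalization for identification, and our multipliers are dynamic analogues of the social multiplier of Glaeser, Sacerdote and Scheinkman (2003). Boot and Juodis (2026) test for the absence of peer effects without recovering the network. Hayes and Levin (2024) show that a single dense network can make peer effects hard to estimate even when it is observed.

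The closest work is Andreou, Baek and Pipiras (2027). They recover the groups and the links of one sparse unweighted network by mixed integer programming. We consider several networks, assume no sparsity, and obtain optimal rates for the effects whether or not the links can be recovered.

\subsubsection{Additive Matrix and Tensor Autoregressions}

With unknown weights, \eqref{eq:model} is a grouped version of the additive autoregression of Zhang (2024). Ghosh, Roy and Chakraborty (2025) and Ghosh, Chakraborty and Roy (2026) study such models in high dimensions under low-rank and sparse structure. For matrices with rank $R$ and sparsity $s$, the former obtain a squared Frobenius error of order $(Rn+s\log n)/T$, allowing correlated errors. With independent errors, Proposition~\ref{prop:linear} gives order $n/T$ for $q=2$ without either structure.

\subsubsection{Decorrelation in Adaptive Regression}

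The recursion in Section 3.3 is a version of the decorrelation method of Deshpande et al.\ (2018). Its analysis borrows contraction in expectation from Strohmer and Vershynin (2009), averaging from Polyak and Juditsky (1992), and gaps between dependent observations from Kowshik et al.\ (2021). The additional difficulty here is that covariates and hubs can give the unfoldings singular values $\sqrt n$ times larger than those of the noise, in unknown directions. We handle this with a data-driven norm built from parallel sums (Anderson and Duffin, 1969).

\section{Model Estimation}

\subsection{Estimation of Groups and Group Numbers}

For every cell $\bi$ and mode $m$, compute
\[
\widehat s^{(m)}_\bi=\frac1{T-1}\sum_{t=2}^Ty_{\bi t}\big(x^{(m)\top}_{i_mt},\,x^{(m)\top}_{i_m,t-1}\big)^\top .
\]
Join nodes $i$ and $i'$ of mode $l$ if $\|\widehat s^{(m)}_\bi-\widehat s^{(m)}_{\bi'}\|\le T^{-1/6}$ for every $m$ and every pair of cells that have $i_l=i$, $i'_l=i'$ and agree in the other modes. The estimated groups are the connected components. The remaining steps treat them as the true groups.

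\subsection{Linear Representation and Weighted Norm}

Let $\Theta$ be the Euclidean space of all $\theta=(\alpha,D_1,\dots,D_q,\zeta)$, where each $D_l$ is an $N_l\times N_l$ matrix with zero diagonal. Define
\[
\cX_t\theta=\Big\{\diag(\alpha)+\sum_lD_l^{[l]}\Big\}y_{t-1}+\mX_t\zeta .
\]
Then $y_t=\cX_t\theta^0+\ve_t$, where the true value $\theta^0$ has $D_l=L_lW_l$. We identify a linear functional on $\Theta$ with the vector $r=(r_0,r_1,\dots,r_q,r_x)\in\Theta$ that represents it. For $z\in\mathbb R^N$, the components of $\cX_t^\top z$ are
\begin{equation}\label{eq:adjoint}
\Big(\sum_{\bi\in\bg}z_\bi y_{\bi,t-1}\Big)_\bg,\qquad
\off\big(z_{(l)}y_{t-1,(l)}^\top\big)\quad(l\in[q]),\qquad \mX_t^\top z .
\end{equation}

Put $b=\lfloor(T/5)^{1/3}\rfloor$ and $t_0=2b^3$. We use three stretches of time,
\[
\cT_1=[b^3],\qquad \cT_2=\{b^3+2,\dots,t_0\},\qquad \cT_3=\{t_0+b+1,\dots,t_0+b+2b^3\}.
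\]
Fix a mode $l$ and let $H_t=y_{t,(l)}y_{t,(l)}^\top/(bM_l)$. Divide the times $b,2b,\dots,b^3$ into $b$ consecutive batches of size $b$. Starting from $\Omega_0=I$, set
\begin{equation}\label{eq:weights}
\Omega_j=\frac1b\sum_{t\in\text{batch }j}(\Omega_{j-1}^{-1}+H_t)^{-1},\qquad
\Sigma_l=\Big(\sum_{j=0}^{b-1}\pi_j\Omega_j\Big)^{-1},\qquad \pi_j=\frac{2^j}{2^b-1}.
\end{equation}
These matrices define a Hilbert norm on $\Theta$:
\[
\|r\|_*^2=\frac1N\|r_0\|^2+\frac nN\Big(\sum_{l=1}^q\|\Sigma_l^{1/2}r_l\|_F^2+\|r_x\|^2\Big).
\]

\subsection{Estimation of Linear Functionals}

To estimate $\langle r,\theta^0\rangle$, we look for vectors $z_t$, chosen before $\ve_t$ is seen, such that $\sum_t\cX_t^\top z_t\approx r$. Let $a_t=b^{-3}$ on the first half of $\cT_3$ and $a_t=0$ on the second half. Put $\rho_t=0$ for $t\le t_0+b$. For $t\in\cT_3$ in increasing order, compute
\begin{equation}\label{eq:recursion}
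\begin{gathered}
\rho_t^+=\rho_{t-b}+a_tr,\qquad
z_t=\arg\min_z\big\{\|\rho_t^+-\cX_t^\top z\|_*^2+b\|z\|^2\big\},\\
\rho_t=\rho_t^+-\cX_t^\top z_t .
\end{gathered}
\end{equation}
Each step is a ridge regression. The first half of $\cT_3$ feeds in the target, and the second half removes the remaining imbalance. Since $z_t$ is linear in $r$, the formula
\[
\langle r,\widetilde\theta\rangle=\sum_{t\in\cT_3}z_t^\top y_t
\]
defines an estimator $\widetilde\theta=(\widetilde\alpha,\widetilde D_1,\dots,\widetilde D_q,\widetilde\zeta)$ of $\theta^0$.

\subsection{Estimation of the Effects}

Regard $\lambda^{(l)}_g$ as the average row sum of $D_l$ over group $g$. Every coefficient and every multiplier is then a linear functional $\psi$ on $\Theta$, and \eqref{eq:invert} holds between functionals. We attach instruments $u_t$, $t\in\cT_2$, to each of them.

For a block $\bg$ and a mode $m$, let $U_t$ be the $N\times p_m$ matrix with rows $1\{\bi\in\bg\}x^{(m)\top}_{i_mt}/N_\bg$. Let $\check\zeta=b^{-3}\sum_{t\in\cT_1}U_t^\top y_t$. Take
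\[
u_t=0\ \text{ for }\alpha_\bg,\qquad
u_t=\frac{U_te_j}{|\cT_2|}\ \text{ for }\zeta^{(m)}_{g_m,j},\qquad
u_t=\frac{U_{t-1}\check\zeta}{|\cT_2|\,\|\check\zeta\|^2}\ \text{ for }\tau^{(m)}_\bg .
\]
For $\lambda^{(l)}_g$, choose any block with $g_l=g$ and combine these instruments according to \eqref{eq:invert}. The estimator is
\begin{equation}\label{eq:final}
\widehat\psi=\sum_{t\in\cT_2}u_t^\top y_t+\langle r_\psi,\widetilde\theta\rangle,\qquad
r_\psi=\psi-\sum_{t\in\cT_2}\cX_t^\top u_t .
\end{equation}
The first term is an empirical response to the covariates. The second removes the contribution of the unknown networks to that response.

Let $V=\sum_{\cT_2}\|u_t\|^2+\sum_{\cT_3}\|z_t\|^2$, where $z_t$ is computed with $r=r_\psi$. Let $v_0=(NT)^{-1}$ for a momentum effect and $v_0=\delta_{nT}^2$ otherwise. For $\gamma\in(0,1)$ define
\begin{gather*}
h_\gamma=\Big\{(V+v_0)\log\frac{V+v_0}{\gamma^2v_0}\Big\}^{1/2},\qquad
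\widehat\sigma^2=\frac1{N|\cT_2|}\sum_{t\in\cT_2}\|y_t-\cX_t\widetilde\theta\|^2 .
\end{gather*}
The whole procedure uses a number of arithmetic operations polynomial in $N$ and $T$, and it has no tuning parameters.

\section{Theoretical Properties}

\subsection{Membership Consistency and Convergence Rates}

Fix $q\ge2$, $K\ge2(q+1)$ and $\kappa\in[1/2,1)$. Limits are taken as $n\to\infty$ with
\[
T/(\log n)^3\to\infty,
\]
along an arbitrary sequence of models that satisfy the assumptions below. The results are therefore uniform over these models. The positive constants $c$ and $C$ depend only on $(q,K,\kappa)$ and may change from line to line.

\begin{assumption}\label{a:groups}
\textsc{(Groups)} For all $l$, we have $N_l\le Kn$ and $G_l,p_l\le K$. Every group has at least $n/K$ nodes, and all coefficients lie in $[-K,K]$. For distinct groups $g,g'$ of mode $l$,
\[
|\lambda^{(l)}_g-\lambda^{(l)}_{g'}|+\|\zeta^{(l)}_g-\zeta^{(l)}_{g'}\|+\max|\alpha_\bg-\alpha_{\bg'}|\ge1/K .
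\]
The maximum is over blocks that have $g_l=g$, $g_l'=g'$ and agree in the other modes.
\end{assumption}

\begin{assumption}\label{a:dist}
\textsc{(Distributions)} All covariate entries and errors are independent and centered, with laws that do not depend on $t$. Covariate entries have variance $1$, and errors have variance $\sigma^2\ge1/K$. For some $\nu\le K$ and all real $u$, each error satisfies $E\exp(u\ve_{\bi t})\le\exp(\nu^2u^2/2)$. Each covariate entry satisfies the same bound with $K$ in place of $\nu$.
\end{assumption}

\begin{assumption}\label{a:rel}
\textsc{(Relevance)} For all $l$ and $g$, $\|\zeta^{(l)}_g\|\ge1/K$.
\end{assumption}

\begin{assumption}\label{a:stab}
\textsc{(Networks and Stability)} The matrices $W_l$ are nonrandom and satisfy \eqref{eq:W}. Moreover, $\|B^h\|\le\sqrt N\kappa^h$ for all $h\ge0$, and $\var(y_{\bi t})\le K$ for all $\bi$ and $t$.
\end{assumption}

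Assumptions \ref{a:dist} and \ref{a:rel} ask more of the covariates than Ren et al.\ (2026) do, because here the covariates take the place of the missing networks. Assumption~\ref{a:stab} puts no restriction on the topology. It holds, with $K$ large enough, for all nonnegative weights as soon as $|\alpha_\bg|+\sum_l|\lambda^{(l)}_{g_l}|\le\kappa$ for every $\bg$, since the absolute row sums of $B$ are then at most $\kappa$. No eigenvalue condition on the design is assumed.

\begin{theorem}\label{thm:groups}
Under Assumptions \ref{a:groups}--\ref{a:stab}, the estimated partition equals the true partition in every mode with probability tending to one.
\end{theorem}

In particular the numbers of groups are selected consistently. From now on the estimated labels are matched with the true ones. Let $\cF_t$ be generated by the covariates and errors up to time $t$, and let $\bar E$ and $\bar P$ denote conditioning on $\cF_{t_0}$.

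\begin{proposition}\label{prop:linear}
Suppose that Assumptions \ref{a:groups}--\ref{a:stab} hold and that the true groups are used. There is an event $\mathcal E\in\cF_{t_0}$ with $P(\mathcal E)\to1$ on which, for every $\cF_{t_0}$-measurable $r$,
\begin{gather}
\langle r,\widetilde\theta-\theta^0\rangle=\sum_{t\in\cT_3}z_t^\top\ve_t+R,\notag\\
\bar E\sum_{t\in\cT_3}\|z_t\|^2\le\frac{C\|r\|_*^2}T,\qquad \bar ER^2\le e^{-cb}\|r\|_*^2,\label{eq:prop1}\\
\bar P\Big\{\sum_{t\in\cT_3}\|z_t\|^2>\frac{C\log(NT)\|r\|_*^2}T\Big\}\le(NT)^{-5}.\label{eq:prop2}
\end{gather}
\end{proposition}

Thus $\widetilde\theta$ has exponentially small conditional bias in every direction. Each $\widetilde\alpha_\bg$ has conditional variance $O\{1/(NT)\}$, and each entry of $\widetilde D_l$ has conditional variance $O\{n/(NT)\}$.

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{a:groups}--\ref{a:stab}, for all $\bg$, $l$ and $g$,
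\[
|\widehat\alpha_\bg-\alpha_\bg|=O_p\{(NT)^{-1/2}\},\qquad
|\widehat\lambda^{(l)}_g-\lambda^{(l)}_g|+\|\widehat\zeta^{(l)}_g-\zeta^{(l)}_g\|=O_p(\delta_{nT}).
\]
\end{theorem}

When $T\gtrsim n$, these are the rates that Ren et al.\ (2026) obtain with observed networks. For two networks and $T\ll n$, the error in a network effect is of order $1/(T\sqrt n)$.

\subsection{Inference and Network Recovery}

\begin{theorem}\label{thm:ci}
Under Assumptions \ref{a:groups}--\ref{a:stab}, $\widehat\sigma-\sigma\to0$ in probability. Let $\psi$ be any momentum, network or covariate effect, and suppose that $\widehat\nu\ge\nu-o_p(1)$. Then $h_\gamma=O_p(v_0^{1/2})$ and
\[
\liminf P\big\{|\widehat\psi-\langle\psi,\theta^0\rangle|\le\widehat\nu h_\gamma\big\}\ge1-\gamma .
\]
\end{theorem}

For Gaussian errors one may take $\widehat\nu=\widehat\sigma$. The intervals are conservative. They remain valid when some network effects vanish, so they can be used to test whether an unobserved network matters.

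\begin{corollary}\label{cor:links}
Under Assumptions \ref{a:groups}--\ref{a:stab},
\[
\max_{l,i,k}|(\widetilde D_l-L_lW_l)_{ik}|=O_p\big\{(n^{q-1}T)^{-1/2}\log(NT)\big\}.
\]
Suppose further that $W_l$ is a row-normalized adjacency matrix with out-degrees at most $d$, that $\min_g|\lambda^{(l)}_g|\ge1/K$, and that $d\log(NT)=o\{(n^{q-1}T)^{1/2}\}$. Then, with probability tending to one, the links of this network are exactly the pairs $(i,k)$ with $|(\widetilde D_l)_{ik}|>\frac12\max_j|(\widetilde D_l)_{ij}|$.
\end{corollary}

The degree condition is automatic for $q\ge3$. When the corollary applies to all modes, least squares on the recovered groups and links equals the oracle estimator of Ren et al.\ (2026) with probability tending to one.

\subsection{Minimax Lower Bounds}

Weighted networks cannot be recovered exactly, and for them the factor $1+n/T$ is unavoidable. Fix sizes with $N_l\le Kn$. Let $\mathcal P$ be the class of models that satisfy Assumptions \ref{a:groups}--\ref{a:stab} and have $G_l=p_l=1$, $\zeta^{(l)}=1$, and standard Gaussian covariates and errors. Let $\mathcal P_+$ be its subclass with nonnegative weights. We call $\delta$ a \emph{lower rate} for $\psi$ on a class $\mathcal Q$ if, for some $c>0$,
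\[
\liminf\ \inf_{\widehat\psi}\ \sup_{P\in\mathcal Q}P\big\{|\widehat\psi-\psi(P)|\ge c\delta\big\}\ge1/3,
\]
where the infimum is over all functions of the outcomes and covariates.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] For $q\ge2$, $(NT)^{-1/2}$ is a lower rate for $\alpha$ on $\mathcal P_+$.
\item[(ii)] The rate $\delta_{nT}$ is a lower rate for $\lambda^{(1)}$ on $\mathcal P$ when $q\ge2$, and on $\mathcal P_+$ when $q\ge3$.
\item[(iii)] For $q=2$, $(NT)^{-1/2}\{1+n/(T\log n)\}^{1/4}$ is a lower rate for $\lambda^{(1)}$ on $\mathcal P_+$.
\end{enumerate}
These bounds hold even if $W_1$ is known to be the row-normalized complete graph.
\end{theorem}

Theorems \ref{thm:rate} and \ref{thm:lower} determine the minimax rates for momentum and network effects under Assumptions \ref{a:groups}--\ref{a:stab}. They also show that observing the network of interest does not improve the worst-case rate for its own effect. The loss is caused by the other networks.

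\section{Concluding Remarks}

The groups and effects of the GTNAR model can be estimated without any network data from a series of polylogarithmic length. The squared error of a network effect is inflated by a factor of order $1+n/T$, and the rate for a momentum effect is unchanged.

One case is not settled. For $q=2$, $T\ll n$ and weights known to be nonnegative, we have shown only that the best inflation factor lies between $1+\{n/(T\log n)\}^{1/2}$ and $n/T$ in order. We do not claim that our rate for the covariate effects is optimal. The sample splitting was chosen to simplify the proofs, and we have not studied the procedure numerically. Dependent covariates, modes of very different sizes and networks that change over time are left for future work.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anderson, W. N. and Duffin, R. J. (1969). Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.} 26, 576--594.

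Andreou, P., Baek, C. and Pipiras, V. (2027). Homogeneity fusion for sparse grouped network VAR models. arXiv:2612.49976.

Boot, T. and Juodis, A. (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366.

de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32, 1902--1933.

de Paula, \'A., Rasul, I. and Souza, P. C. L. (2025). Identifying network ties from panel data: theory and an application to tax competition. \emph{Rev. Econ. Stud.} 92.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. In \emph{International Conference on Machine Learning}.

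Ghosh, D., Chakraborty, N. and Roy, S. (2026). Regularized high-dimensional additive tensor autoregressive model. arXiv:2608.26366.

Ghosh, D., Roy, S. and Chakraborty, N. (2025). High-dimensional regularized additive matrix autoregressive model. arXiv:2506.01403.

Glaeser, E. L., Sacerdote, B. I. and Scheinkman, J. A. (2003). The social multiplier. \emph{J. Eur. Econ. Assoc.} 1, 345--353.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Kowshik, S., Nagaraj, D., Jain, P. and Netrapalli, P. (2021). Streaming linear system identification with reverse experience replay. In \emph{Advances in Neural Information Processing Systems} 34.

Lewbel, A., Qu, X. and Tang, X. (2023). Social networks with unobserved links. \emph{J. Polit. Econ.} 131, 898--946.

Manresa, E. (2016). Estimating the structure of social interactions using panel data. Working paper.

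Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.

Ren, Y., Zhu, X., Xu, G. and Ma, Y. (2026). Multi-relational network autoregression model with latent group structures. \emph{J. Mach. Learn. Res.} 27. arXiv:2406.03296.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.

Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 262--278.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zhang, H.-F. (2024). Additive autoregressive models for matrix valued time series. \emph{J. Time Ser. Anal.} 45, 398--420.

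Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. \emph{Ann. Statist.} 45, 1096--1123.

Zhu, X., Xu, G. and Fan, J. (2025). Simultaneous estimation and group identification for network vector autoregressive model with heterogeneous nodes. \emph{J. Econometrics}. arXiv:2209.12229.
\par\endgroup

\appendix

\section{Notations and Standard Inequalities}

All bounds below are for sufficiently large $n$. We have $b^3\asymp T$ and $b/\log(NT)\to\infty$, so fixed powers of $NT$ can be absorbed into $e^{-cb}$. Also $N_\bg\asymp N$, $M_l\asymp N/n$ and $N\ge n^2$. For $t\ge b$, write
\begin{equation}\label{eq:trunc}
y_t=y_t^\circ+B^{b-1}y_{t-b+1},\qquad y_t^\circ=\sum_{h=0}^{b-2}B^h(\mX_{t-h}\zeta+\ve_{t-h}).
\end{equation}
The vector $y_t^\circ$ is independent of $\cF_{t-b+1}$ and has the law of $y_{b-1}$. Its coordinates are sums of independent sub-Gaussian variables and have variance at most $K$, so their sub-Gaussian norms are at most $C$.

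If $\Sigma\succeq I$ and $\max_i\Sigma_{ii}\le C$, then $\|\Sigma^{1/2}\{A-\off(A)\}\|_F^2=\sum_i\Sigma_{ii}A_{ii}^2\le C\|A\|_F^2$. Hence, for such a matrix of size $N_l$,
\begin{equation}\label{eq:off}
\|\Sigma^{1/2}\off(A)\|_F\le C\|\Sigma^{1/2}A\|_F,\qquad \|\Sigma\|\le\tr\Sigma\le Cn .
\end{equation}

Besides Bernstein's inequality, we use four published bounds.
\begin{enumerate}
\item[(F1)] If $\xi$ has independent centered coordinates of sub-Gaussian norm at most $C$, then $P(|\xi^\top A\xi-E\xi^\top A\xi|>u)\le2\exp\{-c\min(u^2/\|A\|_F^2,u/\|A\|)\}$ (Rudelson and Vershynin, 2013).
\item[(F2)] If $A_1,\dots,A_k$ are independent centered symmetric $d\times d$ matrices with $\|A_j\|\le1$, then $P\{\lambda_{\max}(\sum_jA_j)\ge u\}\le d\exp\{-u^2/(8k)\}$ (Tropp, 2012, Theorem 1.3).
\item[(F3)] If a $d\times d'$ matrix $A$ has independent centered entries of sub-Gaussian norm at most $1$, then $P\{\|A\|>C(\sqrt d+\sqrt{d'}+u)\}\le2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5).
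\item[(F4)] For $d\ge d'$, the smallest singular value of a $d\times d'$ standard Gaussian matrix is at least $\sqrt d-\sqrt{d'}-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
\end{enumerate}

\section{Proof of Main Theorems}

\subsection{Proof of Theorem \ref{thm:groups}}

Let $\bi\in\bg$. The vector $x^{(m)}_{i_m,t-1}$ enters $y_{t-1}$ with coefficient $\zeta^{(m)}_{g_m}$ in exactly the cells $\mathbf k$ with $k_m=i_m$. By \eqref{eq:W}, the sum of $B_{\bi\mathbf k}$ over these cells is $\tau^{(m)}_\bg$. Therefore
\[
E\widehat s^{(m)}_\bi=\big(\zeta^{(m)\top}_{g_m},\ \tau^{(m)}_\bg\zeta^{(m)\top}_{g_m}\big)^\top .
\]
Lemma~\ref{lem:bilinear} and a union bound give
\[
\max_{\bi,m}\|\widehat s^{(m)}_\bi-E\widehat s^{(m)}_\bi\|=O_p(T^{-1/2}\log N)=o_p(T^{-1/6}).
\]
So all pairs of nodes in the same group are joined with probability tending to one.

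Now take nodes from distinct groups $g,g'$ of mode $l$. Let $\epsilon$ be the largest distance between the means of the vectors that are compared. The case $m=l$ gives $\|\zeta^{(l)}_g-\zeta^{(l)}_{g'}\|\le\epsilon$. With Assumption~\ref{a:rel} it also gives $|\alpha_\bg-\alpha_{\bg'}|=|\tau^{(l)}_\bg-\tau^{(l)}_{\bg'}|\le C\epsilon$. Any $m\ne l$ gives $|\tau^{(m)}_\bg-\tau^{(m)}_{\bg'}|\le C\epsilon$, and hence $|\lambda^{(l)}_g-\lambda^{(l)}_{g'}|\le C\epsilon$. Assumption~\ref{a:groups} forces $\epsilon\ge c$. So, with probability tending to one, no such pair is joined. \qed

\medskip
By this theorem, it suffices to prove the remaining upper bounds for the procedure that uses the true groups.

\subsection{Proof of Proposition \ref{prop:linear}}

Let $\mathcal E$ be the event that $\|y_{t_0}\|\le N$ and that \eqref{eq:good} of Lemma~\ref{lem:weights} holds for all $l$. Its probability tends to one, and we work on it. Let $\Psi_t$ be the linear map $\rho_t^+\mapsto\rho_t$ in \eqref{eq:recursion}. Comparison with $z=0$ gives
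\begin{equation}\label{eq:energy}
\|\rho_t\|_*^2+b\|z_t\|^2\le\|\rho_t^+\|_*^2,
\end{equation}
so $\Psi_t$ does not increase the norm.

\medskip\noindent\textbf{Step 1. Contraction.}
Let $t\in\cT_3$ and let $\rho$ be $\cF_{t-b}$-measurable. Let $\cX^\circ$ be $\cX_t$ with $y_{t-1}^\circ$ in place of $y_{t-1}$. The triple $(y^\circ_{t-1},\ve_{t-1},\mX_t)$ is independent of $\cF_{t-b}$. We may therefore apply Lemma~\ref{lem:witness} conditionally, with $r=\rho$, to obtain a vector $z$.

Put $\eta_t=\|B^{b-1}y_{t-b}\|$. By \eqref{eq:adjoint}, \eqref{eq:trunc}, \eqref{eq:off} and $N\ge n^2$, we have $\|(\cX_t-\cX^\circ)^\top z\|_*\le C\eta_t\|z\|$. Comparing the minimizer in \eqref{eq:recursion} with $sz$ for $s>0$, we get
\[
E\big(\|\Psi_t\rho\|_*^2\mid\cF_{t-b}\big)\le\big\{1-2s(1-C\eta_t)+Cs^2(b+\eta_t^2)\big\}\|\rho\|_*^2 .
\]
If $\eta_t$ is below a small constant $\eta_0$ and $s$ is a small multiple of $1/b$, the factor is at most $1-c/b$. Assumption~\ref{a:stab} gives $\bar E\|y_{t-b}\|^2\le CN^3$, and hence $\bar P(\eta_t>\eta_0)\le e^{-cb}$.

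Define $\rho_{t,k}=\Psi_{t-b}\Psi_{t-2b}\cdots\Psi_{t-kb}r$ whenever $t-kb\in\cT_3$, with $\rho_{t,0}=r$. Its norm is at most $\|r\|_*$. Iterating the contraction gives
\begin{equation}\label{eq:decay}
\bar E\|\rho_{t,k}\|_*^2\le\{(1-c/b)^k+e^{-cb}\}\|r\|_*^2 .
\end{equation}
By linearity, $\rho_t^+=\sum_ka_{t-kb}\rho_{t,k}$, where at most $b^2$ terms are nonzero.

\medskip\noindent\textbf{Step 2. The remainder.}
Sum the identity $\cX_t^\top z_t=\rho_{t-b}+a_tr-\rho_t$ over $\cT_3$ and use $\sum_ta_t=1$. This gives the stated decomposition with $R=-\sum_t\langle\rho_t,\theta^0\rangle$, where the sum is over the last $b$ times in $\cT_3$. At these times only $k\ge b^2$ contributes to $\rho_t^+$. So \eqref{eq:decay} gives $\bar E\|\rho_t\|_*^2\le e^{-cb}\|r\|_*^2$. The bound on $R$ follows, since $\|\rho_t\|\le\sqrt N\|\rho_t\|_*$ and $\|\theta^0\|\le C(1+\|B\|_F)\le CN$.

\medskip\noindent\textbf{Step 3. The variance.}
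We have $\|\rho_t^+\|_*^2-\|\rho_{t-b}\|_*^2\le2a_t\|r\|_*\|\rho_t^+\|_*$. Summing \eqref{eq:energy} therefore gives
\begin{equation}\label{eq:sumenergy}
b\sum_t\|z_t\|^2\le2\|r\|_*\sum_ta_t\|\rho_t^+\|_* .
\end{equation}
By \eqref{eq:decay}, $\bar E\|\rho_t^+\|_*\le Cb^{-2}\|r\|_*$. This proves \eqref{eq:prop1}.

For \eqref{eq:prop2}, split the sum for $\rho_t^+$ at $k=C_1b\log(NT)$. The earlier terms contribute at most $Cb^{-2}\log(NT)\|r\|_*$ to $\sum_ta_t\|\rho_t^+\|_*$. If $C_1$ is large, the contribution of the later terms has conditional mean at most $(NT)^{-10}\|r\|_*$. Markov's inequality and \eqref{eq:sumenergy} finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

By \eqref{eq:final} and Proposition~\ref{prop:linear},
\begin{equation}\label{eq:error}
\widehat\psi-\langle\psi,\theta^0\rangle=S+R,\qquad S=\sum_{t\in\cT_2}u_t^\top\ve_t+\sum_{t\in\cT_3}z_t^\top\ve_t .
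\end{equation}
For a momentum effect, $\|r_\psi\|_*^2=1/N$. We show that $\|r_\psi\|_*^2=O_p\{n/(NT)\}$ for covariate effects and multipliers. We work on the $\cF_{b^3}$-measurable event \eqref{eq:good}, and write $E'$ for conditioning on $\cF_{b^3}$.

Fix $\bg$ and $m$. For $k\in\{0,1\}$ and $j\in[p_m]$, let $\Xi_{kj}=|\cT_2|^{-1}\sum_{\cT_2}\cX_t^\top U_{t-k}e_j$. Let $\zeta^0$ be the true value of $\zeta^{(m)}_{g_m}$. The computation of the mean in the proof of Theorem~\ref{thm:groups}, averaged over the block, shows that $E'\Xi_{0j}$ is the functional $\zeta^{(m)}_{g_m,j}$ and that $E'\Xi_{1j}=\zeta^0_j\tau^{(m)}_\bg$.

Let $n_g$ be the size of group $g_m$. For fixed $\theta$,
\[
\langle\Xi_{kj},\theta\rangle=\frac1{n_g|\cT_2|}\sum_{t\in\cT_2}\sum_{i}x^{(m)}_{i,t-k,j}\,s_{it},
\]
where $i$ runs over this group and $s_{it}$ is the average of $\cX_t\theta$ over the cells of $\bg$ with $i_m=i$. By Jensen's inequality, $\sum_is_{it}^2\le C(n/N)\|\cX_t\theta\|^2$. Lemma~\ref{lem:bilinear} then gives
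\begin{equation}\label{eq:ivvar}
E'\langle\Xi_{kj}-E'\Xi_{kj},\theta\rangle^2\le\frac C{nNT^2}\sum_{t\in\cT_2}E'\|\cX_t\theta\|^2 .
\end{equation}

Choose $\cF_{b^3}$-measurable vectors $\theta_1,\theta_2,\dots$ such that $\|r\|_*^2=\sum_a\langle r,\theta_a\rangle^2$ for all $r$. The $l$th matrix component of $\cX_t^\top e_\bi$ has one nonzero row, which is a mode-$l$ fibre of $y_{t-1}$ with one entry set to zero. Since the diagonal of $\Sigma_l$ is bounded,
\begin{equation}\label{eq:trace}
\sum_a\|\cX_t\theta_a\|^2=\sum_\bi\|\cX_t^\top e_\bi\|_*^2\le\frac{Cn^2}N\big(\|y_{t-1}\|^2+\|\mX_t\|_F^2\big).
\end{equation}
The right side has mean at most $Cn^2$. Summing \eqref{eq:ivvar} over the $\theta_a$ gives
\[
\|\Xi_{kj}-E'\Xi_{kj}\|_*^2=O_p\{n/(NT)\}.
\]
This proves the claim for covariate effects.

For $\psi=\tau^{(m)}_\bg$, put $v=\check\zeta/\|\check\zeta\|^2$. Then
\[
r_\psi=v^\top(\check\zeta-\zeta^0)\,\psi-\sum_jv_j(\Xi_{1j}-E'\Xi_{1j}).
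\]
The estimator $\check\zeta$ is unbiased, and Lemma~\ref{lem:bilinear} gives $E\|\check\zeta-\zeta^0\|^2\le C/(nT)$ in the same way as \eqref{eq:ivvar}. In particular $\|v\|=O_p(1)$. The matrix components of $\psi$ have Frobenius norm at most $C$, so $\|\psi\|_*^2\le Cn^2/N$ by \eqref{eq:off}. The claim follows for multipliers.

By \eqref{eq:invert}, we now have $\|r_\psi\|_*^2/T=O_p(v_0)$ for every effect. Also $\sum_t\|u_t\|^2=O_p\{1/(NT)\}$, because $E\|U_t\|_F^2\le C/N$. Proposition~\ref{prop:linear} yields
\begin{equation}\label{eq:VR}
V=O_p(v_0),\qquad R=o_p(v_0^{1/2}).
\end{equation}
The vectors $u_t$ and $z_t$ are determined by $\cF_{t-1}$ and the covariates at time $t$. Hence
\begin{equation}\label{eq:super}
E\exp(sS-s^2\nu^2V/2)\le1\quad\text{for all real }s.
\end{equation}
Taking $s=\pm v_0^{-1/2}$ gives $S=O_p(v_0^{1/2})$, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:ci}}

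Apply Proposition~\ref{prop:linear} to $r=\cX_t^\top e_\bi$ for $t\in\cT_2$, and sum using \eqref{eq:trace}. This gives
\[
\frac1{N|\cT_2|}\sum_{t\in\cT_2}\|\cX_t(\widetilde\theta-\theta^0)\|^2=O_p\{n^2/(NT)\}=o_p(1).
\]
The triangle inequality and the law of large numbers give $\widehat\sigma-\sigma=o_p(1)$.

For the interval we use the method of mixtures (de la Pe\~na, Klass and Lai, 2004). Integrating \eqref{eq:super} against a centered normal law with variance $1/(\nu^2v_0)$ gives
\[
E\Big[\Big(\frac{v_0}{V+v_0}\Big)^{1/2}\exp\Big\{\frac{S^2}{2\nu^2(V+v_0)}\Big\}\Big]\le1 .
\]
By Markov's inequality, $P(|S|>\nu h_{\gamma'})\le\gamma'$ for every $\gamma'\in(\gamma,1)$. By \eqref{eq:VR}, $h_\gamma=O_p(v_0^{1/2})$, and $\nu h_{\gamma'}+|R|\le\widehat\nu h_\gamma$ with probability tending to one. Use \eqref{eq:error} and let $\gamma'$ decrease to $\gamma$. \qed

\subsection{Proof of Corollary \ref{cor:links}}

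On $\mathcal E$, the functional that extracts one entry of $D_l$ has $\|r\|_*^2\le Cn/N$. Put $v=Cn\log(NT)/(NT)$. The conditional version of \eqref{eq:super} for the sum over $\cT_3$ gives
\[
\bar P\Big\{\Big|\sum_tz_t^\top\ve_t\Big|>u,\ \sum_t\|z_t\|^2\le v\Big\}\le2\exp\{-u^2/(2\nu^2v)\}.
\]
Take $u^2=10\nu^2v\log(NT)$. Combine this with \eqref{eq:prop2}, with Markov's inequality for $R$, and with a union bound over the $O(n^2)$ entries. This proves the first claim.

In the unweighted case, the nonzero entries of a row of $L_lW_l$ have a common absolute value of at least $1/(Kd)$. The rule is correct as soon as every error is below one third of this value. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use two mixtures of models, as in Tsybakov (2009, Section 2.7.4).

\medskip\noindent\textbf{Step 1. The prior.}
Let $\lambda_0>0$ be a small constant. Set $\lambda^{(1)}=0$, $\lambda^{(m)}=\lambda_0$ for $m\ge2$, and $\alpha=-(q-2)\lambda_0$. Let $W_1=\off(\one\one^\top)/(N_1-1)$. Fix an even number $d=2k<n$. For $m\ge2$, the nonzero entries in row $j$ of $W_m$ are
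\[
(W_m)_{j,j+2a-1}=\frac1d+\beta_{mja},\qquad (W_m)_{j,j+2a}=\frac1d-\beta_{mja},\qquad a\in[k],
\]
with indices taken modulo $N_m$. The $\beta_{mja}$ are independent $N(0,s^2)$ variables, independent of the covariates and errors. Thus \eqref{eq:W} always holds.

We use two scales. The \emph{signed} scale is $s=c_0/\sqrt n$ with $c_0$ small. By (F3), it gives $\|W_m\|\le2$ with probability tending to one. The \emph{nonnegative} scale is $s=1/(3d\sqrt{\log n})$. It gives $\max|\beta_{mja}|\le1/d$ with probability tending to one. In that case $W_m$ is nonnegative with column sums at most $2$, so again $\|W_m\|\le2$. Call $\beta$ good on the respective event.

Let $P_0$ be the marginal law of the data. Let $P_\Delta$ be the marginal law when the target, $\lambda^{(1)}$ or $\alpha$, is increased by $\Delta=o(1)$. For good $\beta$, both models have $\|B\|\le1/2$. The tensors that depend on only one index $i_l$ form a subspace invariant under $B$. Thus $y_t$ is the sum of $\sum_{h<t}B^h\ve_{t-h}$ and $q$ such tensors, given by vectors $f_t^{(l)}\in\mathbb R^{N_l}$. Given good $\beta$, these $q+1$ vectors are independent, and each has covariance at most $\frac43I$. Both models therefore lie in $\mathcal P$, and in $\mathcal P_+$ for the nonnegative scale. Under $P_0$,
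\begin{equation}\label{eq:margins}
f^{(1)}_t=\lambda_0f^{(1)}_{t-1}+x_t^{(1)},\qquad f^{(m)}_t=\lambda_0W_mf^{(m)}_{t-1}+x^{(m)}_t\quad(m\ge2).
\end{equation}

\medskip\noindent\textbf{Step 2. The marginal likelihood.}
Condition on the covariates and write $y_t=\mu_t+\Delta v_t+Z_t\beta+\ve_t$. Here $\mu_t$, $v_t$ and $Z_t$ are known functions of $y_{t-1}$. We have $v_t=W_1^{[1]}y_{t-1}$ for the target $\lambda^{(1)}$, and $v_t=y_{t-1}$ for the target $\alpha$. Stack these objects over time.

Integrating out $\beta$ at fixed $y$, we find that the density of $y$ is the $N(0,I+s^2ZZ^\top)$ density evaluated at $y-\mu-\Delta v$. Let $J$ be the lower triangular Cholesky factor of $I+s^2ZZ^\top$. Put $w=J^{-1}(y-\mu)$ and $\widetilde v=J^{-1}v$. The first $t$ block rows of $J$ depend only on $y_1,\dots,y_{t-1}$. The density equals
\[
\prod_t\det(J_{tt})^{-1}\phi(w_t-\Delta\widetilde v_t),
\]
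where $\phi$ is the standard normal density, and the $t$th factor integrates to one in $y_t$. So $\widetilde v_t$ is predictable, and under $P_0$ the vector $w_t$ is standard normal given the past. The log likelihood ratio is $\Lambda=\Delta\sum_t\widetilde v_t^\top w_t-\Delta^2\mathcal I/2$, where
\begin{equation}\label{eq:info}
\mathcal I=\|\widetilde v\|^2=v^\top(I+s^2ZZ^\top)^{-1}v=\min_h\big\{\|v-Zh\|^2+\|h\|^2/s^2\big\}.
\end{equation}
This identity holds pathwise, so $h$ may depend on the whole sample and on $\beta$.

Suppose that $\mathcal I=O_p(\delta^{-2})$ under $P_0$. Given $\epsilon>0$, choose $\Delta=c\delta$ so that $P_0(\Delta^2\mathcal I>\epsilon)\le\epsilon$. Stop the martingale $\Delta\sum_t\widetilde v_t^\top w_t$ before its conditional variance exceeds $\epsilon$, and apply Chebyshev's inequality. This gives $P_0(\Lambda<-\epsilon^{1/4}-\epsilon/2)\le\epsilon+\epsilon^{1/2}$. For small $\epsilon$, the total variation distance $E_0(1-e^\Lambda)_+$ is then at most $1/4$. Every estimator errs by at least $\Delta/2$ with probability at least $3/8$ under one of the two mixtures. Since $\beta$ is good with probability tending to one, $\delta$ is a lower rate.

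The choice $h=0$ gives $\mathcal I=O_p(NT)$ for both targets. This proves (i), and shows that $(NT)^{-1/2}$ is a lower rate for $\lambda^{(1)}$ on $\mathcal P_+$.

\medskip\noindent\textbf{Step 3. Imitating the first network effect.}
Let the target be $\lambda^{(1)}$, suppose that $d\ge32T$, and condition on a good $\beta$. Fix $m\ge2$ and write $f_t=f_t^{(m)}$. For each node $j$, let $F_j$ be the $k\times T$ matrix with entries $f_{j+2a-1,t}-f_{j+2a,t}$.

By \eqref{eq:margins}, the stacked vector $(f_t-x_t^{(m)})_t$ is the image of $(x_t^{(m)})_t$ under a linear map of norm at most $\sum_{i\ge1}(2\lambda_0)^i\le4\lambda_0$. Hence $F_j=\sqrt2\,G_j+F_j'$, where $G_j$ is standard Gaussian and the bilinear forms of $F_j'$ in unit vectors are Gaussian with variance at most $32\lambda_0^2$. A union bound over $1/4$-nets of the two unit spheres gives $\|F_j'\|\le C\lambda_0\sqrt k$ with probability at least $1-e^{-k}$. By (F4), the smallest singular value of $G_j$ is at least $\sqrt k/2$ with probability at least $1-e^{-k/32}$. Since $k\ge16T\gg\log n$ and $\lambda_0$ is small, all the $F_j$ have smallest singular value at least $\sqrt k/2$ with probability tending to one.

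On this event, let $h_{mj}\in\mathbb R^k$ be the shortest solution of $\lambda_0F_j^\top h_{mj}=(f_{jt})_{t\le T}$. Then $\|h_{mj}\|^2\le Ck^{-1}\sum_tf_{jt}^2$, and so
\[
\|h\|^2=O_p(nT/d).
\]
We have $Z_th=\sum_{m\ge2}Q_m^{[m]}y_{t-1}$, where $Q_m$ has the entries $\pm\lambda_0h_{mja}$ in the positions of $\pm\beta_{mja}$. By construction, $Q_m\one=0$ and $Q_mf_t^{(m)}=f_t^{(m)}$ for all $t\le T$. Therefore $v_t-Z_th=Qy_{t-1}$, where
\[
Q=W_1^{[1]}-\sum_{m\ge2}Q_m^{[m]} .
\]

The operator $Q$ annihilates the tensor given by $f_t^{(m)}$ for each $m\ge2$. It maps the tensor given by $f_t^{(1)}$ to one with expected squared norm at most $CM_1\|W_1\|_F^2\le CN/n$. The noise part of $y_t$ is independent of $h$ given $\beta$. Its image has conditional expected squared norm at most $C\|Q\|_F^2\le C(N/n)(1+\|h\|^2)$. Substituting in \eqref{eq:info}, we obtain
\begin{equation}\label{eq:infobound}
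\mathcal I=O_p\Big(\frac{NT^2}d+\frac{nT}{ds^2}\Big).
\end{equation}

\medskip\noindent\textbf{Step 4. Choice of degree.}
For (ii), let $d$ be the largest even number below $n$. If $d<32T$, then $\delta_{nT}\asymp(NT)^{-1/2}$ and Step 2 suffices. Otherwise $\delta_{nT}^{-2}\asymp NT^2/n$. With the signed scale, the second term in \eqref{eq:infobound} is of order $nT\le NT^2/n$. With the nonnegative scale it is of order $n^2T\log n$, which is at most $NT^2/n$ when $q\ge3$. In both cases $\mathcal I=O_p(\delta_{nT}^{-2})$.

For (iii), use the nonnegative scale and let $d$ be the largest even number below $(nT/\log n)^{1/2}$. If $d<32T$, then $n/(T\log n)$ is bounded and the lower rate $(NT)^{-1/2}$ suffices. Otherwise $d<n$, and \eqref{eq:infobound} gives $\mathcal I=O_p\{NT(T\log n/n)^{1/2}\}$. \qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:bilinear}
Let $\chi_1,\dots,\chi_k$ be distinct covariate entries, and let $s_1,\dots,s_k$ be affine functions of the covariates and errors. Put $Z=\sum_j\chi_js_j$ and $v^2=\sum_jEs_j^2$. Then $P(|Z-EZ|>uv)\le Ce^{-cu}$ for $u>0$, and $\var(Z)\le Cv^2$. The same holds conditionally on $\cF_t$ if every $\chi_j$ is dated after $t$.
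\end{lemma}

\begin{proof}
Let $\xi$ collect the standardized covariates and errors. Since the $\chi_j$ are distinct coordinates of $\xi$, we have $Z=\xi^\top A\xi+a^\top\xi$ with $\|A\|_F^2+\|a\|^2=v^2$. Apply (F1), with $\|A\|\le\|A\|_F$, to the first term, and the sub-Gaussian tail bound to the second. For the conditional version, treat the variables up to time $t$ as constants.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $y^\circ$ be a copy of $y_b^\circ$ independent of the data, and let $E^\circ$ average over this copy only. Put $H^\circ=y^\circ_{(l)}y_{(l)}^{\circ\top}/(bM_l)$. With probability tending to one, for every $l$,
\begin{equation}\label{eq:good}
\Sigma_l\succeq I,\qquad \max_i(\Sigma_l)_{ii}\le C,\qquad
E^\circ\big(I+\Sigma_l^{-1/2}H^\circ\Sigma_l^{-1/2}\big)^{-1}\succeq I/8 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $l$. In this proof $t$ ranges over $b,2b,\dots,b^3$. The vectors $y_t^\circ$ are independent copies of $y^\circ$; let $H_t^\circ$ be the corresponding matrices. By \eqref{eq:trunc}, Assumption~\ref{a:stab} and Markov's inequality, $\max_t\|y_t-y_t^\circ\|\le1$ with probability tending to one. We intersect all events below with this one.

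\emph{Size.} We have $\Omega_j\preceq\Omega_{j-1}\preceq I$, so $\Sigma_l\succeq I$. Operator convexity of the inverse gives $\Omega_j^{-1}\preceq\Omega_{j-1}^{-1}+b^{-1}\sum_{t\in\text{batch }j}H_t$ and $\Sigma_l\preceq\sum_j\pi_j\Omega_j^{-1}$. Thus $\Sigma_l\preceq I+b^{-1}\sum_tH_t$, and
\[
(\Sigma_l)_{ii}\le3+\frac2{b^2}\sum_t\frac1{M_l}\sum_{\bi:\,i_l=i}(y^\circ_{\bi t})^2 .
\]
The $b^2$ inner averages are independent and have bounded sub-exponential norms. Bernstein's inequality and a union bound over $i$ give the second claim.

\emph{Concavity.} For positive definite $\Omega$, let $\Phi(\Omega)=E^\circ(\Omega^{-1}+H^\circ)^{-1}$. This map is concave in the semidefinite order, because
\[
v^\top(\Omega^{-1}+H)^{-1}v=\min_w\big\{(v-H^{1/2}w)^\top\Omega(v-H^{1/2}w)+\|w\|^2\big\}
\]
is a minimum of affine functions of $\Omega$.

\emph{One round.} Given the past, the matrices $(I+\Omega_{j-1}^{1/2}H_t^\circ\Omega_{j-1}^{1/2})^{-1}$ in batch $j$ are independent and lie between $0$ and $I$. By (F2), their average is at most its conditional mean plus $I/16$, except with probability $N_le^{-cb}$. Moreover $H_t^\circ\preceq2H_t+I$, so $\Omega_{j-1}^{-1}+H_t^\circ\preceq2(\Omega_{j-1}^{-1}+H_t)$. With probability tending to one, it follows that
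\[
\Omega_j\preceq2\Phi(\Omega_{j-1})+\Omega_{j-1}/8\qquad\text{for all }j\in[b].
\]

\emph{Averaging.} Let $\Omega=\Sigma_l^{-1}$. By \eqref{eq:off}, $\Omega\succeq I/(Cn)$, so $\pi_0I\preceq\Omega/4$. Concavity and $\pi_{j-1}=\pi_j/2$ now give
\[
2\Phi(\Omega)\succeq\sum_{j=0}^{b-1}\pi_j\Big(\Omega_{j+1}-\frac{\Omega_j}8\Big)\succeq\frac{\Omega-\pi_0I}2-\frac\Omega8\succeq\frac\Omega4 .
\]
Multiplying on both sides by $\Sigma_l^{1/2}$ gives the third claim.
\end{proof}

The last lemma exhibits a good competitor in the minimization \eqref{eq:recursion}. The competitor depends on an unobserved error, which is harmless because it is used only in the analysis.

\begin{lemma}\label{lem:witness}
Fix matrices $\Sigma_l$ that satisfy \eqref{eq:good}, and fix $r\in\Theta$. Let $(y^\circ,\ve,\mX)$ have the law of $(y^\circ_{t-1},\ve_{t-1},\mX_t)$, and let $\cX^\circ$ be the design map built from $y^\circ$ and $\mX$. There is a function $z$ of this triple such that
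\[
E\cX^{\circ\top}z=r,\qquad E\|z\|^2\le C\|r\|_*^2,\qquad E\|\cX^{\circ\top}z\|_*^2\le Cb\|r\|_*^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. Construction.}
Put $\mu=y^\circ-\ve$. Then $\mu$, $\ve$ and $\mX$ are independent, and $E\|\mu\|^2\le KN$. Define
\[
\widetilde\mu_l=(bM_l)^{-1/2}\Sigma_l^{-1/2}\mu_{(l)},\qquad P_l=(I+\widetilde\mu_l\widetilde\mu_l^\top)^{-1}.
\]
By (F3), $\|\ve_{(l)}\|^2\le bM_l/2$ with probability tending to one. On that event $P_l^{-1}\preceq2(I+\Sigma_l^{-1/2}H^\circ\Sigma_l^{-1/2})$. So \eqref{eq:good} gives $EP_l\succeq I/20$. Let
\[
R_l=\Sigma_l^{-1/2}P_l(EP_l)^{-1}\Sigma_l^{1/2}r_l,\qquad \omega_l=\|\Sigma_l^{1/2}r_l\|_F^2 .
\]
Since $\|P_l\|\le1$ and $\|\widetilde\mu_l^\top P_l\|\le1$, we have
\begin{equation}\label{eq:R}
ER_l=r_l,\qquad \|R_l\|_F^2\le\|\Sigma_l^{1/2}R_l\|_F^2\le C\omega_l,\qquad \|R_l^\top\mu_{(l)}\|_F^2\le CbM_l\omega_l .
\end{equation}

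Let $\Pi_\bg$ be the coordinate projection on block $\bg$. The matrix $\Gamma=E\mX^\top\mX$ is diagonal with entries of order $N$. Take
\[
z=\sigma^{-2}A\ve+\mX\Gamma^{-1}r_x,\qquad A=\sum_\bg\frac{r_{0\bg}}{N_\bg}\Pi_\bg+\sum_l\frac{R_l^{[l]}}{M_l}.
\]
For every $\theta=(\alpha,D_1,\dots,D_q,\zeta)$, independence gives
\[
Ez^\top\cX^\circ\theta=\tr\Big[(EA)^\top\Big\{\diag(\alpha)+\sum_lD_l^{[l]}\Big\}\Big]+r_x^\top\zeta=\langle r,\theta\rangle .
\]
The last equality holds because $r_l$ and $D_l$ have zero diagonals, so the diagonal part and the parts from different modes have disjoint supports. This is the first claim.

By \eqref{eq:R}, $\|A\|_F\le C\|r\|_*$. Also $E\|\mX\Gamma^{-1}r_x\|^4\le C\|r_x\|^4/N^2$. Hence $E\|z\|^4\le C\|r\|_*^4$, which implies the second claim.

\medskip\noindent\textbf{Step 2. The first and last components in \eqref{eq:adjoint}.}
The first component contributes at most $E(\|z\|^2\|y^\circ\|^2)/N\le C\|r\|_*^2$ to $E\|\cX^{\circ\top}z\|_*^2$. For the last component, independence gives $E\|\mX^\top A\ve\|^2\le C(N/n)E\|A\ve\|^2$. Also $E\|\mX^\top\mX\Gamma^{-1}r_x\|^2\le C\|r_x\|^2$. After multiplication by $n/N$, both terms are at most $C\|r\|_*^2$.

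By \eqref{eq:off}, it remains to show that for each mode $m$,
\begin{equation}\label{eq:goal}
E\|\Sigma_m^{1/2}z_{(m)}y_{(m)}^{\circ\top}\|_F^2\le Cb\Big(\frac{\|r_0\|^2}n+\sum_l\omega_l+\|r_x\|^2\Big).
\end{equation}
The vector $z$ has boundedly many summands, and we treat them one at a time.

\medskip\noindent\textbf{Step 3. The summands containing $\ve$.}
Apart from the factor $\sigma^{-2}$, each of them has an unfolding of the form $A_1\ve_{(m)}A_2^\top$, where $A_1$ and $A_2$ are functions of $\mu$. Condition on $\mu$, and put $F=\Sigma_m^{1/2}A_1$ and $Z=\ve_{(m)}A_2^\top\ve_{(m)}^\top$. Then
\[
E\|F\ve_{(m)}A_2^\top\mu_{(m)}^\top\|_F^2=\sigma^2\|F\|_F^2\|\mu_{(m)}A_2\|_F^2 .
\]
The diagonal entries of $Z$ have mean $\sigma^2\tr A_2$ and variance at most $C\|A_2\|_F^2$. Independence of the rows of $\ve_{(m)}$ gives $E\off(Z)\off(Z)^\top=(N_m-1)\sigma^4\|A_2\|_F^2I$. Since $(\tr A_2)^2\le M_m\|A_2\|_F^2$ and $N_m\le CM_m$, we get $E\|FZ\|_F^2\le CM_m\|F\|_F^2\|A_2\|_F^2$. So the contribution of the summand to \eqref{eq:goal} is at most a constant times the mean of
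\[
\|\Sigma_m^{1/2}A_1\|_F^2\,\big(\|\mu_{(m)}A_2\|_F^2+M_m\|A_2\|_F^2\big).
\]
We bound this mean by \eqref{eq:off} and \eqref{eq:R}, writing $M=N/n$ and using $n\le M$.
\begin{itemize}
\item For $R_m^{[m]}/M_m$, we have $A_1=R_m/M_m$ and $A_2=I$. The bound is $C\omega_mM^{-2}(N+M^2)\le C\omega_m$.
\item For $R_l^{[l]}/M_l$ with $l\ne m$, we have $A_1=I$ and $\|\mu_{(m)}A_2\|_F^2=\|R_l^\top\mu_{(l)}\|_F^2/M_l^2$. Also $\|A_2\|_F^2=M_m\|R_l\|_F^2/(N_lM_l^2)$. The bound is $Cn(b/M+1/n)\omega_l\le Cb\omega_l$.
\item For $r_{0\bg}\Pi_\bg/N_\bg$, both factors are coordinate projections apart from the scalar. The bound is $Cr_{0\bg}^2N^{-2}n(N+M^2)\le Cr_{0\bg}^2/n$.
\end{itemize}

\noindent\textbf{Step 4. The summands containing $\mX$.}
The vector $\mX\Gamma^{-1}r_x$ is a sum over $l$ of tensors with entries $\xi_{i_l}$. Here $\xi\in\mathbb R^{N_l}$ is independent of $y^\circ$ and has independent centered coordinates of variance at most $v=C\|r_x\|^2/N^2$.

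If $l=m$, the product of unfoldings in \eqref{eq:goal} is $\xi(y^\circ_{(m)}\one)^\top$. It contributes at most $v\tr(\Sigma_m)E\|y^\circ_{(m)}\one\|^2\le CvN^2$.

If $l\ne m$, the product is $\one(\bar Y\xi)^\top$. The $N_m\times N_l$ matrix $\bar Y$ is obtained by summing $y^\circ$ over the other indices, so $E\|\bar Y\|_F^2\le CN^2/n^2$. Since $\one^\top\Sigma_m\one\le Cn^2$, the contribution is again at most $CvN^2$.

Both contributions are at most $C\|r_x\|^2$. This proves \eqref{eq:goal}.
\end{proof}

\end{document}
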